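\documentclass{amsart}

\usepackage[colorlinks]{hyperref}
\usepackage{mathtools}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand*{\rset}{\mathbb{R}}
\newcommand*{\nset}{\mathbb{N}}
\newcommand*{\Prsp}[1]{\mathcal{P}(#1)}
\newcommand*{\diff}{\,d}
\newcommand*{\eqset}{\coloneqq}
\newcommand*{\toJ}{\xrightarrow{J}}
\newcommand*{\toT}{\xrightarrow{T}}

\begin{document}
\title[Test functions without moments]{Test functions in the Monge--Kantorovich spaces without moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A continuous cost function with compact balls that satisfies a weak triangle inequality splits the probability measures into classes of finite transportation cost. Kroshnin showed that, on the class of measures with a finite moment, convergence in this cost is equivalent to convergence of integrals of test functions. We study how far this extends. On no other class is the topology generated by affine functionals. For sequences, test functions detect exactly weak convergence and the first-order part of the cost along mixtures. For radial convex costs on $\rset^d$ we deduce a necessary and sufficient condition for test functions to describe convergence of sequences on all classes; it is strictly weaker for $d=1$ than for $d\ge2$. For the cost $|x-y|^p$, $p>1$, on the line, a series test identifies the classes on which they do so. The class of the Cauchy law is not among them.
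\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask when convergence of probability measures in a transportation cost can be checked by integrating functions. For measures with a finite $p$-th moment the answer is classical: convergence in the Wasserstein distance $W_p$ is equivalent to convergence of the integrals of all continuous functions of growth at most $|x|^p$; see \cite[Lemma~8.3]{BF} and \cite[Theorem~6.9]{Villani}, and \cite{EH} for related results on other costs.

A.~Kroshnin~\cite{K} studied the cost
\[
J(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int c(x,y)\diff\gamma
\]
on the set of \emph{all} probability measures on a space $X$, for a continuous $c$ satisfying a weak triangle inequality; the line had been treated in~\cite{KS}. This set splits into classes $E(\mu)=\{\nu:J(\mu,\nu)<\infty\}$, each with its transportation topology. For the class $E_0$ of the Dirac measures, \cite[Theorem~3.9]{K} gives a dual formulation: $J(\mu,\nu_n)\to0$ iff $\int f\diff\nu_n\to\int f\diff\mu$ for all continuous $f$ with $|f|\le\alpha+\beta c(\cdot,x_0)$. This embeds $E_0$ affinely in a space of measures with the weak topology. The embedding yields the Polish property and a Prokhorov theorem, which is then used to prove consistency of barycenters \cite[Corollary~3.10, Lemma~5.4, Theorem~5.5]{K}. For the other classes the criteria known to us, \cite[Theorem~3.7]{K} and \cite[Theorem~7]{KS}, involve $J$ itself.

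Here we determine what remains of the dual formulation outside $E_0$. We assume the weak triangle inequality and compactness of the balls of $c$. We allow the largest possible supply of tests, namely all continuous affine functionals on the class, and show that these are integrals of an explicit family of functions.

The embedding never extends: $E_0$ is the only class whose topology is generated by affine functionals. The statement about sequences sometimes does. Our main tool is that $\nu_n$ converges to $\mu$ on all test functions iff $\nu_n\rightharpoonup\mu$ and
\[
\lim_{t\to0}\,\limsup_{n\to\infty}\frac1t J\bigl(\mu,(1-t)\mu+t\nu_n\bigr)=0 .
\]
For a convex cost $h(|x-y|)$ on $\rset^d$, $d\ge2$, we deduce that test functions describe convergence on every class iff
\[
\inf_{N\in\nset}\,\liminf_{r\to\infty}\frac{Nh(r/N)}{h(r)}>0 .
\]
This holds for $h(r)=r$ and $h(r)=r\log(1+r)$, and fails for every power $r^p$ with $p>1$. On the line the exact condition is strictly weaker, but it also excludes these powers.

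For $|x-y|^p$ with $p>1$ the dual formulation fails on the class of any law with a regular density and an infinite $p$-th moment. On the line we characterize all classes on which it fails. The answer is not monotone in the weight of the tails: for $\mu\propto\sum_k k^{-\alpha}\delta_{k^\beta}$ it fails exactly when $-1\le p\beta-\alpha<p$. We do not classify individual classes for $d\ge2$. Our results limit the dual formulation and the arguments based on it, and do not contradict the consistency theorem of~\cite{K}.

Section~\ref{sec:classes} fixes the setting and gives two estimates for $J$. Section~\ref{sec:test} treats test functions for a general cost. Radial costs on $\rset^d$ are considered in Section~\ref{sec:rd}, and individual classes for power costs in Section~\ref{sec:power}.

\section{The Monge--Kantorovich classes}\label{sec:classes}

\subsection{Notations}

Let $X$ be a separable metric space with a fixed point $x_0$, and let $c\colon X\times X\to[0,\infty)$ be continuous and vanish exactly on the diagonal. We write $\Pi(\mu,\nu)$ for the set of transport plans, $K(\gamma)\eqset\int c\diff\gamma$ for the cost of a plan, and $\rightharpoonup$ for weak convergence. Throughout we impose Assumptions~3.1 and~3.13 of~\cite{K}, which read as follows.

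\begin{assumption}\label{asm}
The balls $\{y:c(x_0,y)\le r\}$ are compact. There are $A\ge0$ and $B\ge1$ such that for all $x,y,z$
\[
c(x,y)\le A+B\bigl(\min\{c(x,z),c(z,x)\}+\min\{c(y,z),c(z,y)\}\bigr).
\]
\end{assumption}

In particular $X$ is locally compact and Polish, and $c(x,y)\le A+Bc(y,x)$.

We use these facts from \cite[Sections~2 and~3]{K}. Optimal plans exist, and $J$ is jointly convex and weakly lower semicontinuous. The relation $J(\mu,\nu)<\infty$ is an equivalence, and its classes $E(\mu)$ are convex. The balls of $J$ generate a topology $\tau_J$, metrizable on each class. Convergence $\nu_n\toJ\mu$ in $\tau_J$ means $J(\mu,\nu_n)\to0$, and it implies $\nu_n\rightharpoonup\mu$. Put $E_0\eqset E(\delta_{x_0})$. Note that $\nu\in E(\mu)$ whenever $\nu-\mu$ has compact support.

By Kantorovich duality \cite[Theorem~5.10]{Villani}, $J(\mu,\nu)$ is the supremum of $\int\psi\diff\nu-\int\varphi\diff\mu$ over \emph{admissible pairs}, that is, over $\varphi,\psi\in C_b(X)$ with $\psi(y)-\varphi(x)\le c(x,y)$. Let $J_M$ be the transportation cost for $\min\{c,M\}$. Skorokhod's representation gives
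\begin{equation}\label{eq:JM}
\nu_n\rightharpoonup\mu\quad\Longrightarrow\quad J_M(\mu,\nu_n)\to0 .
\end{equation}

Given $\mu$ and a sequence $\{\nu_n\}\subset E(\mu)$, we write
\[
\nu_n^t\eqset(1-t)\mu+t\nu_n,\qquad \omega(t)\eqset\limsup_{n\to\infty}\frac{J(\mu,\nu_n^t)}{t},\qquad 0<t\le1 .
\]
By convexity $J(\mu,\nu_n^t)/t$ is nondecreasing in $t$, and hence so is $\omega$.

\subsection{Two estimates}

Along a weakly convergent sequence, a uniformly integrable part of the cost may be ignored.

\begin{lemma}\label{lem:local}
Let $\nu_n\rightharpoonup\mu$, let $(\xi_n,\eta_n)$ be a coupling of $\mu$ and $\nu_n$, and let $Z_n\ge0$ be uniformly integrable random variables. Then
\[
\limsup J(\mu,\nu_n)\le\limsup\E\bigl(c(\xi_n,\eta_n)-Z_n\bigr)_+ .
\]
\end{lemma}

\begin{proof}
Take a compact set $D\ne\emptyset$ and put $M\eqset\max_{D\times D}c$. Given an admissible pair, add a constant to both functions so that $\max_D\psi=0$. Then $\varphi\ge-M$ on $D$. Let $P$ be the projection of $\rset$ onto $[-M,0]$ and $Q(s)\eqset s-P(s)$. Both maps are nondecreasing and $1$-Lipschitz, so
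\[
P(\psi(y))-P(\varphi(x))\le\min\{c(x,y),M\},\qquad Q(\psi(y))-Q(\varphi(x))\le c(x,y).
\]
The second difference is nonpositive on $D\times D$. Integrating and taking the supremum over admissible pairs, we get
\[
J(\mu,\nu_n)\le J_M(\mu,\nu_n)+\E\bigl[c(\xi_n,\eta_n);\,(\xi_n,\eta_n)\notin D\times D\bigr].
\]
By tightness, $\sup_n\E[Z_n;(\xi_n,\eta_n)\notin D\times D]$ is arbitrarily small for a suitable $D$. It remains to apply~\eqref{eq:JM}.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $E(\mu)\owns\nu_n\rightharpoonup\mu$, $0<t<1$ and $B(1-t)^N\le1/2$. Suppose that
\begin{equation}\label{eq:polygon}
c(z_0,z_N)\le A_N+C\sum_{i=1}^Nc(z_{i-1},z_i)\qquad\text{for all }z_0,\dots,z_N\in X,
\end{equation}
where $A_N\ge0$ and $C>0$. Then $\limsup J(\mu,\nu_n)\le2BC\,\omega(t)$. In particular, under Assumption~\ref{asm} alone, $\nu_n^{1/2}\toJ\mu$ implies $\nu_n\toJ\mu$.
\end{lemma}

\begin{proof}
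Fix $n$ and an optimal plan from $\mu$ to $\nu_n^t$. Start a Markov chain at $\xi_0\sim\mu$, using the disintegration of this plan as the transition kernel. On arrival at a point $y$, stop the chain with probability $t\frac{d\nu_n}{d\nu_n^t}(y)$. Let $\tau\ge1$ be the stopping time and put $\xi_i\eqset\xi_\tau$ for $i>\tau$. By induction,
\[
\mathbb P(\tau>i,\ \xi_i\in\cdot)=(1-t)^i\mu,\qquad \mathbb P(\tau=i+1,\ \xi_\tau\in\cdot)=t(1-t)^i\nu_n .
\]
Hence $\tau$ is geometric, $\xi_\tau\sim\nu_n$, and $\E c(\xi_i,\xi_{i+1})=(1-t)^iJ(\mu,\nu_n^t)$. Iterating the weak triangle inequality and using~\eqref{eq:polygon}, we obtain
\begin{align*}
c(\xi_0,\xi_\tau)&\le\sum_{0\le k<\tau/N}B^k\bigl(A+Bc(\xi_{kN},\xi_{(k+1)N})\bigr)\\
&\le Z+BC\sum_{k\ge0}B^k\sum_{i=kN}^{(k+1)N-1}c(\xi_i,\xi_{i+1}),
\end{align*}
where $Z\eqset(A+BA_N)\sum_{0\le k<\tau/N}B^k$. Since $B^k(1-t)^{kN}\le2^{-k}$, the variable $Z$ is integrable and the last term has expectation at most $2BC\,J(\mu,\nu_n^t)/t$. The law of $Z$ does not depend on $n$, so Lemma~\ref{lem:local} gives the bound.

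For the last claim, note that Assumption~\ref{asm} implies~\eqref{eq:polygon} for each fixed $N$, with $C$ depending on~$N$.
\end{proof}

\section{Test functions}\label{sec:test}

\subsection{Affine functionals}

Let $E$ be a class and $\mu\in E$.

\begin{definition}
A continuous $f\colon X\to\rset$ is a \emph{test function} for $E$ if there are $\beta>0$ and a $\mu$-integrable $a\colon X\to[0,\infty]$ such that
\begin{equation}\label{eq:test}
|f(y)-f(x)|\le a(x)+\beta c(x,y)\qquad\text{for all }x,y\in X.
\end{equation}
\end{definition}

This does not depend on the choice of $\mu\in E$. Indeed, \eqref{eq:test} gives
\[
\sup_y\bigl(|f(y)-f(x')|-B\beta c(x',y)\bigr)\le2a(x)+\beta A+\beta(1+B)c(x,x'),
\]
and the right-hand side is integrable for any plan of finite cost with first marginal~$\mu$. Taking $\mu=\delta_{x_0}$, we see that the test functions for $E_0$ are those of \cite[Theorem~3.9]{K}.

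A test function need not be integrable, but its increments are. Let $f_M$ be the truncation of $f$ at the levels $\pm M$. For $\nu\in E$ and any $\gamma\in\Pi(\mu,\nu)$ of finite cost, dominated convergence gives (cf.~\cite{Simons})
\[
\langle f,\nu-\mu\rangle\eqset\lim_{M\to\infty}\int f_M\diff(\nu-\mu)=\int\bigl(f(y)-f(x)\bigr)\diff\gamma .
\]
This expression is affine in $\nu$, and a change of $\mu$ only adds a constant to it.

\begin{lemma}\label{lem:bound}
If $f$ satisfies~\eqref{eq:test} and $E\owns\nu_n\rightharpoonup\mu$, then
\[
\limsup|\langle f,\nu_n-\mu\rangle|\le\beta\limsup J(\mu,\nu_n).
\]
\end{lemma}

\begin{proof}
The function $g\eqset f-f_M$ also satisfies~\eqref{eq:test}. If $|f(x)|+a(x)\le M$, then $g(x)=0$ and $|g(y)|\le\beta c(x,y)$ for all $y$. Therefore
\[
|\langle f,\nu_n-\mu\rangle|\le\Bigl|\int f_M\diff(\nu_n-\mu)\Bigr|+\int_{|f|+a>M}a\diff\mu+\beta J(\mu,\nu_n).
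\]
Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{theorem}[representation]\label{thm:riesz}
The $\tau_J$-continuous affine functionals $\Phi\colon E\to\rset$ are exactly the maps $\nu\mapsto\mathrm{const}+\langle f,\nu-\mu\rangle$, where $f$ is a test function for~$E$.
\end{theorem}

\begin{proof}
These maps are continuous by Lemma~\ref{lem:bound}, applied at each point of $E$.

Conversely, let $\Phi$ be continuous and affine, and extend it linearly to the span of~$E$. Moving the mass of a compact set to $x_0$, we may assume that $m\eqset\mu(\{x_0\})>0$. If $D$ is compact, then $\lambda\mapsto\mu+m(\lambda-\delta_{x_0})$ maps $\Prsp{D}$ with the weak topology continuously into $E$, by~\eqref{eq:JM}. So $f(y)\eqset\Phi(\delta_y-\delta_{x_0})$ is continuous. Approximation by finitely supported measures gives $\Phi(\lambda-\delta_{x_0})=\int f\diff\lambda$. Hence
\begin{equation}\label{eq:compact}
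\Phi(\nu)-\Phi(\mu)=\int f\diff(\nu-\mu)\qquad\text{if $\nu-\mu$ has compact support.}
\end{equation}

Choose $\beta$ such that $|\Phi(\nu)-\Phi(\mu)|\le1$ whenever $J(\mu,\nu)\le1/\beta$. By convexity of $J$ we have $|\Phi(\nu)-\Phi(\mu)|\le1+\beta J(\mu,\nu)$ on all of $E$. Let $\{y_i\}$ be dense in $X$. For $x$ in a compact set $D$, let $S(x)$ be the first maximizer of $f(y)-\beta c(x,y)$ in the list $x,y_1,\dots,y_n$. Put $S(x)=x$ outside $D$. Applying~\eqref{eq:compact} to the image of $\mu$ under $S$, we get
\[
\int_D\bigl(f(S(x))-f(x)-\beta c(x,S(x))\bigr)\diff\mu\le1 .
\]
By monotone convergence, $\int\sup_y(f(y)-f(x)-\beta c(x,y))\diff\mu\le1$. The same holds for $-f$, so $f$ is a test function.

Finally, take $\nu\in E$ and a coupling $(\xi,\eta)$ of $\mu$ and $\nu$ of finite cost. Let $\nu_D$ be the law of the variable equal to $\eta$ if $\xi,\eta\in D$, and to $\xi$ otherwise. Then $\nu_D-\mu$ has compact support, and $\nu_D\toJ\nu$ as $D$ runs through balls of growing radius. So~\eqref{eq:compact} and continuity give $\Phi(\nu)-\Phi(\mu)=\langle f,\nu-\mu\rangle$.
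\end{proof}

On $E_0$ one affine functional, the moment, controls the size of a measure. This has no analogue on any other class.

\begin{theorem}\label{thm:slice}
Let $E\ne E_0$ and $\mu\in E$. For any affine functionals $\Phi_1,\dots,\Phi_m$ on $E$, the function $J(\mu,\cdot)$ is unbounded on $\{\nu\in E:\Phi_j(\nu)=\Phi_j(\mu),\ 1\le j\le m\}$.
\end{theorem}

\begin{proof}
Put $r(x)\eqset c(x_0,x)$, so that $\int r\diff\mu=\infty$. Fix $H>0$ and a compact set $D$ with $\mu(D)\ge1/2$. For $0\le i\le m$ choose successively numbers $s_i'>s_i\ge4A$ and sets
\[
V_i\eqset\{s_i\le r<s_i'\}\subset U_i\eqset\{s_i/(4B)\le r<4Bs_i'\}
\]
such that $\int_{V_i}r\diff\mu\ge H$ and $D,U_0,\dots,U_m$ are disjoint. By Assumption~\ref{asm},
\[
Bc(x,y)\ge\max\{r(x)-Br(y),\,r(y)-Br(x)\}-A .
\]
Hence $c(x,y)\ge r(x)/(2B)$ for $x\in V_i$ and $y\notin U_i$.

For $v\in[-1,1]^{m+1}$ the measure
\[
\nu_v\eqset\mu+\sum_{i=0}^mv_i\Bigl(\mu|_{U_i}-\frac{\mu(U_i)}{\mu(D)}\,\mu|_D\Bigr)
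\]
is nonnegative and belongs to $E$. The conditions $\Phi_j(\nu_v)=\Phi_j(\mu)$ are $m$ homogeneous linear equations in $v$. They have a solution in the cube with $v_i=-1$ for some~$i$. Then $\nu_v(U_i)=0$, so $J(\mu,\nu_v)\ge H/(2B)$.
\end{proof}

\begin{corollary}\label{cor:topology}
For a class $E$ the following are equivalent:
\begin{enumerate}
\item $E=E_0$;
\item there are countably many affine functionals $\Phi_j$ on $E$ such that $\nu_n\toJ\nu$ iff $\Phi_j(\nu_n)\to\Phi_j(\nu)$ for all $j$;
\item the topology $\tau_J$ on $E$ is generated by some family of affine functionals.
\end{enumerate}
In particular, no class other than $E_0$ is affinely homeomorphic to a set of finite measures with the weak topology.
\end{corollary}

\begin{proof}
On $E_0$, convergence in $\tau_J$ is weak convergence together with convergence of $\int c(x_0,\cdot)\diff\nu_n$ to $\int c(x_0,\cdot)\diff\nu$ \cite[Theorem~3.7]{K}. Countably many bounded functions determine weak convergence, so (1) implies~(2). Two first countable topologies with the same convergent sequences and limits coincide, so (2) implies~(3). Under (3), a ball of $J$ contains a set of the form considered in Theorem~\ref{thm:slice}, which forces~(1).
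\end{proof}

\subsection{Convergence of sequences}

An uncountable family of functionals may describe the convergent sequences without generating the topology, as in Schur's theorem on~$\ell_1$.

\begin{definition}
For $\nu_n,\mu\in E$ we write $\nu_n\toT\mu$ if $\langle f,\nu_n-\mu\rangle\to0$ for every test function $f$ for $E$. The class has the \emph{Schur property at $\mu$} if $\nu_n\toT\mu$ implies $\nu_n\toJ\mu$. It has the \emph{Schur property} if this holds at all its points.
\end{definition}

Thus \cite[Theorem~3.9]{K} says that $E_0$ has the Schur property. By Theorem~\ref{thm:riesz}, if a class lacks it, then no family of affine functionals describes its convergent sequences.

The next criterion is modelled on And\^o's description of weakly compact sets in Orlicz spaces~\cite{Ando}. Its proof uses the classical gliding hump method.

\begin{theorem}[criterion of convergence on test functions]\label{thm:criterion}
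Let $\nu_n,\mu\in E$. Then $\nu_n\toT\mu$ iff $\nu_n\rightharpoonup\mu$ and $\inf_t\omega(t)=0$.
\end{theorem}

\begin{proof}
Put $\sigma_n\eqset\nu_n-\mu$. If $\nu_n\rightharpoonup\mu$, then Lemma~\ref{lem:bound} applied to $\nu_n^t$ gives $\limsup|\langle f,\sigma_n\rangle|\le\beta\omega(t)$. This proves sufficiency.

Now let $\nu_n\toT\mu$. Bounded continuous functions are test functions, so $\nu_n\rightharpoonup\mu$. Suppose that $\omega(t)>\epsilon>0$ for all $t$.

\emph{Step 1: one hump.} Let $0<\eta\le1$ and let $D$ be compact with $\mu(D)\ge1/2$. We claim that for infinitely many $n$ there are nonnegative $u,a\in C_b(X)$ with
\begin{equation}\label{eq:hump}
\begin{gathered}
u|_D=0,\qquad \Bigl|\int u\diff\sigma_n\Bigr|\ge\frac\epsilon4,\qquad\int a\diff\mu\le\eta,\\
|u(y)-u(x)|\le A+a(x)+Bc(x,y).
\end{gathered}
\end{equation}
Fix $t\le1/8$ with $\epsilon t\le\eta$. For infinitely many $n$ there is an admissible pair with $\int\psi\diff\nu_n^t-\int\varphi\diff\mu>\epsilon t$. With $a\eqset\varphi-\psi\ge0$ this reads
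\[
t\int\psi\diff\sigma_n>\epsilon t+\int a\diff\mu .
\]
Multiplying the pair by a factor in $(0,1)$, we arrange that $\int\psi\diff\sigma_n=\epsilon$ and $\int a\diff\mu\le\epsilon t$. Define
\[
w(y)\eqset\inf_z\bigl(\varphi(z)+Bc(z,y)\bigr).
\]
Locally in $y$ the infimum can be restricted to a compact set, so $w$ is continuous. Also $\psi\le w\le\varphi$, whence $\int w\diff\sigma_n\ge\epsilon-\epsilon t$. From $\varphi(z)\ge\psi(x)-c(z,x)$ and Assumption~\ref{asm} we get $w(y)\ge\psi(x)-A-Bc(x,y)$. Together with $w(y)\le\varphi(x)+Bc(x,y)$ this gives
\begin{equation}\label{eq:two}
-A-a(x)-Bc(x,y)\le w(y)-w(x)\le a(x)+Bc(x,y).
\end{equation}

Some $x_*\in D$ has $a(x_*)\le2$. Subtract the constant $w(x_*)$ from $w$. Then $|w|\le M$ on $D$, where $M\eqset A+2+B\max_{D\times D}c$ does not depend on $n$. The upper bound in~\eqref{eq:two} shows that the truncation $w_M$ satisfies
\[
\int w_M\diff\sigma_n\le\epsilon t+BJ_{2M}(\mu,\nu_n).
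\]
By~\eqref{eq:JM}, $\int(w-w_M)\diff\sigma_n\ge\epsilon/2$ if $n$ is large. So one of the functions $(w-M)_+$ and $(-w-M)_+$ satisfies~\eqref{eq:hump}.

\emph{Step 2: combining the humps.} We choose inductively increasing compact sets $D_k\supset\{c(x_0,\cdot)\le k\}$ with $\mu(D_k)\ge1/2$, increasing indices $n_k$, and functions $u_k,a_k$ satisfying~\eqref{eq:hump} for $D_k$, $n_k$ and $\eta=2^{-k}$. Write $g_0\eqset0$ and $g_k\eqset\max\{u_1,\dots,u_k\}$, and let $\gamma_k$ be an optimal plan from $\mu$ to $\nu_{n_k}$. Taking first $D_k$, then $n_k$, then $D_{k+1}$ large enough, we ensure that
\begin{gather*}
\|g_{k-1}\|_\infty\sup_n(\mu+\nu_n)(X\setminus D_k)\le\frac1k,\qquad\Bigl|\int g_{k-1}\diff\sigma_{n_k}\Bigr|\le\frac1k,\\
\int_{X^2\setminus D_{k+1}^2}\Bigl(A+\sum_{j\le k}a_j(x)+Bc(x,y)\Bigr)\diff\gamma_k\le\frac1k .
\end{gather*}

The function $f\eqset\sup_ku_k$ equals $g_k$ on $D_{k+1}$, so it is continuous. Both $f$ and $g_k$ satisfy~\eqref{eq:test} with $a=A+\sum_ja_j$ and $\beta=B$. In particular $f$ is a test function. Write
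\[
f-u_k=g_{k-1}-\min\{g_{k-1},u_k\}+(f-g_k)
\]
and pair this with $\sigma_{n_k}$. The first term contributes at most $1/k$ in absolute value. So does the second, since it vanishes on $D_k$. The third vanishes on $D_{k+1}$, and integrating its increment against $\gamma_k$ gives at most $2/k+2^{1-k}$. Thus $\liminf|\langle f,\sigma_{n_k}\rangle|\ge\epsilon/4$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:polygon}
Suppose that there is one constant $C$ such that, for every $N$, inequality~\eqref{eq:polygon} holds with some $A_N$. Then every class has the Schur property.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:criterion} with Lemma~\ref{lem:chain} and let $t\to0$.
\end{proof}

This applies when $c$ is a metric. That case is close to known results on weakly convergent sequences in Lipschitz-free spaces~\cite{Kalton,ANPP}.

\begin{lemma}\label{lem:base}
If $E$ has the Schur property at one point $\mu$, then it has the Schur property.
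\end{lemma}

\begin{proof}
Let $\nu_n\toT\nu$ in $E$. Take random variables $\xi\sim\mu$, $\zeta\sim\nu$ and $\zeta_n\sim\nu_n$ with $\E c(\xi,\zeta)<\infty$ and $\zeta_n\to\zeta$ a.s. Choose $\epsilon_n\to0$ in $(0,1]$ such that the events $\Omega_n\eqset\{c(\zeta,\zeta_n)>\epsilon_n\}$ have probability tending to zero. Let $(\xi_n,\zeta_n')$ equal $(\zeta_n,\xi)$ on $\Omega_n$ and $(\xi,\zeta_n)$ elsewhere, and denote the laws of $\xi_n$ and $\zeta_n'$ by $\mu_n$ and $\nu_n'$. Then
\[
J(\nu,\nu_n')\le\epsilon_n+\E[c(\zeta,\xi);\Omega_n]\to0,\qquad c(\xi_n,\zeta_n)\le A+B\bigl(c(\xi,\zeta)+1\bigr).
\]
So $\mu_n,\nu_n'\in E$. Since $\mu_n+\nu_n'=\mu+\nu_n$, we get $\mu_n\toT\mu$, and hence $J(\mu,\mu_n)\to0$.

Glue the law of $(\zeta,\xi)$, an optimal plan from $\mu$ to $\mu_n$, and the law of $(\xi_n,\zeta_n)$. The costs of the three steps are uniformly integrable. By Assumption~\ref{asm}, so is the cost of the resulting coupling of $\nu$ and $\nu_n$. Lemma~\ref{lem:local} gives $\nu_n\toJ\nu$.
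\end{proof}

\section{The case of \texorpdfstring{$\rset^d$}{Rd}}\label{sec:rd}

Let $X=\rset^d$ and $c(x,y)=h(|x-y|)$, where $h\colon[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at $0$. Assumption~\ref{asm} now means that $h(2r)/h(r)$ is bounded for $r\ge1$. Put
\[
q_N(r)\eqset\frac{Nh(r/N)}{h(r)}\in(0,1].
\]
This is the factor by which the cost of a step of length $r$ drops when it is cut into $N$ equal steps. It is nonincreasing in $N$. Growth conditions of the kind below are familiar from the study of weak compactness in Orlicz spaces close to $L^1$; see~\cite{Alex}.

On the line we use that the monotone (quantile) plan is optimal for convex costs \cite[Chapter~2]{Sant}.

\begin{lemma}\label{lem:collapse}
Let $\lambda$ be a measure of mass $m$ on an interval $I=(a,b]$ with midpoint $z$, and let $\ell>0$ and $0<t\le1$. Suppose that every interval $(x,x+\ell]\subset I$ has mass at least $tm$. Then $\lambda$ can be transported to $(1-t)\lambda+tm\delta_z$ at a cost of at most $tm|I|\,h(\ell)/\ell$.
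\end{lemma}

\begin{proof}
The distribution functions $F$ and $G$ of the two measures agree outside $I$ and differ by at most $tm$. Hence $F(x-\ell)\le G(x)\le F(x+\ell)$ for all $x$, so the monotone plan moves no point by more than $\ell$. Its total displacement is $\int|F-G|\le tm|I|$. Finally, $h(s)\le sh(\ell)/\ell$ for $s\le\ell$.
\end{proof}

\begin{theorem}\label{thm:radial}
Let $h$ be as above.
\begin{enumerate}
\item For $d\ge2$, all classes have the Schur property iff
\begin{equation}\label{eq:Gd}
\inf_N\liminf_{r\to\infty}q_N(r)>0 .
\end{equation}
\item For $d=1$, all classes have the Schur property iff
\begin{equation}\label{eq:G1}
\inf_N\limsup_{n\to\infty}q_N(r_n)>0\quad\text{for every sequence }r_n\to\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(1)}]
Under~\eqref{eq:Gd} there are constants $C$ and $A_N$ with $h(r)\le A_N+CNh(r/N)$ for all $r$ and $N$. By convexity, $Nh(|z_0-z_N|/N)\le\sum_ih(|z_{i-1}-z_i|)$. So Corollary~\ref{cor:polygon} applies.

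Suppose that~\eqref{eq:Gd} fails. For each $j\in\nset$ there is $N_j$ such that $q_{N_j}(r)\le1/j$ for arbitrarily large $r$. For such $r\ge N_j$ we have $h(r)/r\ge jh(1)$. Since $h(r)/r$ is monotone, it tends to infinity. Put $t_j\eqset2^{-j}/(8B^2N_j)$.

We build a measure on a sequence of ladders in $\rset^2\subset\rset^d$. The $j$-th rung of a ladder will carry a fraction $t_j$ of a given load cheaply, while the full load will be expensive whichever rungs it uses.

\emph{The $k$-th ladder.} Let $\Lambda\eqset24k2^k$. For $1\le j\le k$ choose $r_j\ge1$ with $q_{N_j}(r_j)\le1/j$ and $h(r_j)\ge\Lambda r_j$. Put
\[
H\eqset\max_jh(r_j),\qquad n_j\eqset\lceil H/h(r_j)\rceil,\qquad\ell_j\eqset n_jr_j,\qquad L\eqset\max_j\ell_j .
\]
Then $H\le n_jh(r_j)\le2H$ and $1\le L\le2H/\Lambda$. The $j$-th rung is $[0,\ell_j]\times\{jL\}$, and the two rails are
\[
V_-\eqset\{0\}\times[L,kL],\qquad V_+\eqset\bigl(\{L\}\times[L,kL]\bigr)\cup\bigcup_{j\le k}\bigl([\ell_j,L]\times\{jL\}\bigr).
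\]
Cutting the rails at the heights $jL$ gives at most $3k$ segments of length at most $L$. Divide each into $\lceil L\rceil$ equal parts. The division points, endpoints included, and the points $(ir_j,jL)$, $0\le i\le n_j$, are called \emph{heavy} and get mass $1/H$ each. Divide each step of length $r_j$ on the $j$-th rung into $N_j$ equal parts. The new points are called \emph{light} and get mass $t_j/H$ each. The total mass is at most $12kL/H\le2^{-k}$.

Translate the ladders so far apart that the cost between the $k$-th ladder and any other ladder, or the origin, is at least its constant $H=H_k$. Put the remaining mass at the origin. This defines $\mu$. Let $\nu_k\in E(\mu)$ be obtained by moving the atom at $(0,L)$ of the $k$-th ladder to its point $(L,L)$. Then $\nu_k\rightharpoonup\mu$.

\emph{Upper bound.} Fix $j\le k$. Follow the path from $(0,L)$ along $V_-$, across the $j$-th rung, and along $V_+$ to $(L,L)$. Shift the mass $t_j/H$ from each atom on this path to the next one. This transports $\mu$ to $\nu_k^{t_j}$. The part of the path on the rails has length at most $2kL$ and steps of length at most $1$. Therefore
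\[
\frac{J(\mu,\nu_k^{t_j})}{t_j}\le\frac{n_jN_jh(r_j/N_j)+2kLh(1)}{H}\le\frac2j+\frac{4kh(1)}{\Lambda}.
\]
So $\omega(t_j)\le2/j$, and $\nu_k\toT\mu$ by Theorem~\ref{thm:criterion}.

\emph{Lower bound.} On the heavy points of the $k$-th ladder define $u\eqset0$ on $V_-$, $u\eqset H$ on $V_+$, and $u(ir_j,jL)\eqset iH/n_j$. Put $u\eqset0$ on all atoms outside this ladder. On these points
\begin{equation}\label{eq:potential}
|u(x)-u(y)|\le c(x,y).
\end{equation}
Indeed, $h(ir_j)\ge ih(r_j)\ge iH/n_j$. The point $(ir_j,jL)$ is at distance at least $ir_j$ from $V_-$ and at least $(n_j-i)r_j$ from $V_+$. This settles pairs on one rung and pairs formed by a rung point and a rail point. Pairs on different rungs or on opposite rails are at distance at least $\min_j\ell_j$, so they cost at least $H$. So do pairs with exactly one point in the ladder. In the remaining cases $u(x)=u(y)$.

For a light point $x$ of this ladder, let $x'$ be the preceding heavy point of its rung, and put $u(x)\eqset u(x')$. For all other atoms put $x'\eqset x$. Then
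\[
\int c(x,x')\diff\mu=\int c(y,y')\diff\nu_k\le\sum_j2N_jt_j\le\frac1{4B^2}.
\]
By~\eqref{eq:potential} and Assumption~\ref{asm},
\[
u(y)-u(x)\le A(1+B)+B^2\bigl(c(x,x')+c(x,y)+c(y,y')\bigr).
\]
The left-hand side vanishes unless $x$ or $y$ lies in the ladder. Integrating against an optimal plan, we get
\[
1=\int u\diff(\nu_k-\mu)\le2^{1-k}A(1+B)+\frac12+B^2J(\mu,\nu_k).
\]
Hence $\liminf J(\mu,\nu_k)\ge1/(2B^2)$, and $E(\mu)$ lacks the Schur property.
\end{proof}

\begin{proof}[Proof of \textup{(2)}]
Suppose that~\eqref{eq:G1} fails along $\{r_n\}$. Passing to a subsequence, assume that $\sum_n1/h(r_n)\le1$. Take disjoint intervals $I_n\subset(1,\infty)$ of length $r_n$. Let $\mu$ spread the mass $1/h(r_n)$ uniformly on $I_n$ and put the rest at $0$. Let $\nu_n$ be obtained by moving all the mass of $I_n$ to its midpoint.

Lemma~\ref{lem:collapse} with $t=1/N$ and $\ell=r_n/N$ gives $\omega(1/N)\le\limsup_nq_N(r_n)$. Thus $\nu_n\toT\mu$. On the other hand, every plan moves the second eighth of $I_n$ by at least $r_n/8$. So $J(\mu,\nu_n)\ge h(r_n/8)/(8h(r_n))$, which is bounded away from zero.

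Now assume~\eqref{eq:G1} and let $\nu_n\toT\mu$. For $0\le s<1/2$ and $t=1/(2N)$ we have $\nu_n^{s+t}=(1-s)\nu_n^{t/(1-s)}+s\nu_n$. By convexity,
\[
J(\nu_n^s,\nu_n^{s+t})\le(1-s)J\bigl(\mu,\nu_n^{t/(1-s)}\bigr)\le J\bigl(\mu,\nu_n^{1/N}\bigr).
\]
Let $\Delta_n$ be the absolute difference of the quantile functions of $\mu$ and $\nu_n^{1/2}$. The monotone plans between consecutive measures $\nu_n^{i/(2N)}$, $0\le i\le N$, are all realized by quantile functions on $(0,1)$. Summing their costs and using convexity of $h$, we get
\[
\limsup_n\int_0^1Nh(\Delta_n/N)\le\omega(1/N).
\]
Fix $\eta>0$, and use Theorem~\ref{thm:criterion} to choose $N_j$ with $\omega(1/N_j)\le\eta4^{-j}$. There is $k$ such that
\[
h(r)\le\sum_{j=1}^k2^jN_jh(r/N_j)\qquad\text{for all }r\ge k .
\]
Otherwise we would find $r_k\ge k$ with $q_{N_j}(r_k)<2^{-j}$ for all $j\le k$, contrary to~\eqref{eq:G1}. Therefore $\limsup_n\int_0^1(h(\Delta_n)-h(k))_+\le\eta$. Since $\eta$ is arbitrary, Lemma~\ref{lem:local} gives $\nu_n^{1/2}\toJ\mu$. By Lemma~\ref{lem:chain}, $\nu_n\toJ\mu$.
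\end{proof}

If $h$ is regularly varying of index $p$, then $q_N(r)\to N^{1-p}$, so both conditions say that $p=1$. In general they differ.

\begin{corollary}
There is a convex $h$ satisfying Assumption~\ref{asm} for which all classes over $\rset$ have the Schur property, while some class over $\rset^2$ does not.
\end{corollary}

\begin{proof}
Let $\chi$ be a continuous nondecreasing function that vanishes on $(-\infty,0]$ and whose graph consists of ramps separated by flat pieces of lengths tending to infinity. A ramp of type $j\in\nset$ has slope $1/j$ and height $j$, and each type occurs infinitely often. Put $h(r)\eqset\int_0^re^{\chi(\log s)}\diff s$. Since $\chi$ is $1$-Lipschitz, $h(2r)\le4h(r)$ and $1/4\le h(r)/(re^{\chi(\log r)})\le1$. So $-\log q_N(r)$ differs by at most $\log4$ from the increment of $\chi$ over $[\log r-\log N,\log r]$. Hence~\eqref{eq:Gd} fails.

Given $r_n\to\infty$, let $j_n$ be the type of a ramp nearest to $\log r_n$. For fixed $N$ and large $n$ the above interval meets no other ramp, so the increment is at most $\min\{j_n,(\log N)/j_n\}$. Its lower limit is $0$ if $j_n\to\infty$, and at most $\liminf j_n<\infty$ otherwise. These bounds do not depend on $N$, so~\eqref{eq:G1} holds.
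\end{proof}

\section{Wasserstein classes}\label{sec:power}

In this section $c(x,y)=|x-y|^p$ with $p>1$, so that $J=W_p^p$. By Theorem~\ref{thm:radial}, some classes lack the Schur property. We now ask which ones.

\subsection{Regular tails}

Near a regular density the Wasserstein distance is known to resemble a negative Sobolev norm; see~\cite{Peyre} for $p=2$. This suggests that the cost along a mixture is of order $t^p$, which by Theorem~\ref{thm:criterion} test functions cannot detect.

\begin{theorem}\label{thm:density}
Let $\mu\in\Prsp{\rset^d}$, $d\ge1$, have an infinite $p$-th moment. Suppose that outside some ball it has a density $\varrho$ such that $\varrho(x)\le C\varrho(y)$ whenever $x,y$ lie outside the ball and $|x-y|\le|x|/2$. Then $E(\mu)$ lacks the Schur property.
\end{theorem}

\begin{proof}
For a cube $Q$ of side $s$ put $e(Q)\eqset\mu(Q)s^p$. Take a Whitney decomposition of $\rset^d\setminus\{0\}$ into disjoint cubes whose diameters are comparable to their distances from the origin and at most half of them. Keep the cubes outside the ball. On each of them $\varrho$ varies by a factor of at most $C$, and $\sum e(Q)=\infty$. Replace each cube with $e(Q)>1$ by a subcube with $e(Q)=1$; the sum is still infinite. So there are finite families $\mathcal F_n$ of these cubes with $1\le\sum_{\mathcal F_n}e(Q)\le2$ and total mass tending to zero.

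Let $\nu_n$ be obtained by projecting the mass of each $Q\in\mathcal F_n$ onto the hyperplane through its centre orthogonal to the first axis. Then $\nu_n\rightharpoonup\mu$. Apply Lemma~\ref{lem:collapse} with $\ell=Cts$ on each line parallel to this axis. For $t\le1/C$ this gives $\omega(t)\le2(Ct)^{p-1}$, so $\nu_n\toT\mu$.

Each $Q\in\mathcal F_n$ contains a cube of side $s/8$ at distance at least $s/8$ from $\partial Q$ and from the hyperplane. Its mass is at least $8^{-d}\mu(Q)/C$. Hence $J(\mu,\nu_n)\ge8^{-d-p}/C$.
\end{proof}

This covers the Cauchy, Student and Pareto laws whenever their $p$-th moment is infinite.

\subsection{A series test on the line}

Let $\mu\in\Prsp{\rset}$. A dyadic interval is a set $I=(i2^j,(i+1)2^j]$ with $i,j\in\mathbb Z$. Its dyadic subintervals of length $2^{-k}|I|$ are called its \emph{$k$-th descendants}. Put $e(I)\eqset\mu(I)|I|^p$.

For a sequence $\theta=(\theta_k)_{k\ge1}$ of positive numbers and $N\in\nset$, let $\mathcal D(\theta,N)$ be the set of dyadic intervals $I$ such that $0<e(I)\le1$ and
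\[
\mu(I')\ge\theta_k\,\mu(I)\quad\text{for every $k$-th descendant $I'$ of $I$ and every }1\le k\le N .
\]

\begin{theorem}\label{thm:line}
The class $E(\mu)$ has the Schur property iff for every positive sequence $\theta$ there is $N$ such that
\begin{equation}\label{eq:series}
\sum_{I\in\mathcal D(\theta,N)}\mu(I)|I|^p<\infty .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that for some $\theta$ the series diverges for all $N$. Each member of $\mathcal D(\theta,n)$ lies in a maximal one, because $e$ tends to infinity along its ancestors. Also $\sum_{I'\subset I}e(I')\le2e(I)$, where the sum is over dyadic intervals. So the maximal members are disjoint and the sum of $e$ over them is infinite. Discard finitely many of them so that the rest have total mass at most $1/n$, and choose from the rest a finite family with $1\le\sum e(I)\le2$.

Let $\nu_n$ be obtained by moving the mass of each chosen interval to its midpoint. Then $\nu_n\rightharpoonup\mu$. Considering the second eighth of each interval, we get $J(\mu,\nu_n)\ge\theta_38^{-p}$ for $n\ge3$. An interval $(x,x+\ell]\subset I$ with $\ell=2^{1-k}|I|$ contains a $k$-th descendant. Thus Lemma~\ref{lem:collapse} gives $\omega(\theta_k)\le2\cdot2^{(1-k)(p-1)}$, and $\nu_n\toT\mu$.

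\emph{Sufficiency.} Suppose that the Schur property fails. By Lemma~\ref{lem:base} it fails at~$\mu$. We construct $\theta$ for which the series diverges for every $N$.

\emph{Step 1: a dyadic formula.} Write $F_\nu$ for the distribution function of $\nu$. For $I=(a,b]$ put
\[
m_\nu(I)\eqset\bigl(F_\mu(a)-F_\nu(b)\bigr)_++\bigl(F_\nu(a)-F_\mu(b)\bigr)_+,\qquad w_\nu(I)\eqset m_\nu(I)|I|^p .
\]
Thus $m_\nu(I)$ is the mass that the monotone plan from $\mu$ to $\nu$ carries across the whole of $I$, and at most one of its two terms is nonzero. For $x<y$, the sum of $|I|^p$ over the dyadic intervals with $x\le a$ and $b<y$ is comparable to $(y-x)^p$, because $p>1$. Hence
\begin{equation}\label{eq:W}
W(\nu)\eqset\sum_{I\text{ dyadic}}w_\nu(I)\asymp J(\mu,\nu),
\end{equation}
with constants depending only on $p$. This is a discrete form of the integral formula for $W_p^p$ in \cite[Chapter~2]{BL}.

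Let $m_\nu(I)>0$ and $\nu^t\eqset(1-t)\mu+t\nu$. Every $I'=(a',b']\subset I$ satisfies
\begin{equation}\label{eq:sub}
m_\nu(I')\ge m_\nu(I),\qquad m_{\nu^t}(I')\ge t\,m_\nu(I)-\mu(I').
\end{equation}
Moreover, the halves of $I$ can be labelled $I^0$ and $I^1$ so that
\begin{equation}\label{eq:half}
m_\nu(I^1)\ge\mu(I^0).
\end{equation}
Indeed, suppose that $F_\mu(a)>F_\nu(b)$. Then~\eqref{eq:sub} follows from monotonicity and the identity
\[
F_\mu(a')-F_{\nu^t}(b')=t\bigl(F_\mu(b')-F_\nu(b')\bigr)-\mu(I'),
\]
and~\eqref{eq:half} holds with $I^0$ the left half. If $F_\nu(a)>F_\mu(b)$, use instead $F_{\nu^t}(a')-F_\mu(b')=t(F_\nu(a')-F_\mu(a'))-\mu(I')$ and let $I^0$ be the right half.

\emph{Step 2: busy intervals.} Put $C_0\eqset2^{p+1}$. Call $I$ \emph{busy} for $\nu\in E(\mu)$ if $m_\nu(I)>0$ and $\mu(I)\le C_0m_\nu(I)$. Let $m_\nu(I)>0$. If $I^0$ is busy, we use the bound $w_\nu(I)\le2^pw_\nu(I^0)$. If it is not, then \eqref{eq:sub} and~\eqref{eq:half} give $m_\nu(I^1)\ge C_0m_\nu(I)$, that is, $w_\nu(I)\le w_\nu(I^1)/2$. Each dyadic interval has one parent and $W(\nu)<\infty$, so summation over $I$ yields
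\begin{equation}\label{eq:busy}
\sum_{I\text{ busy}}w_\nu(I)\ge W(\nu)/C_0 .
\end{equation}

\emph{Step 3: the choice of $\theta$.} There are $\nu_n\toT\mu$ and $\epsilon>0$ with $J(\mu,\nu_n)\ge\epsilon$ for all $n$. The function $s\mapsto J(\mu,\nu_n^s)$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. Replacing $\nu_n$ by a suitable $\nu_n^{s_n}$, which preserves convergence on test functions, we may assume that $J(\mu,\nu_n)=\epsilon$ with $\epsilon$ as small as we please. By~\eqref{eq:W} we may thus assume that $C_0W(\nu_n)\le1$. Then every busy interval has $e(I)\le1$. By~\eqref{eq:W} and~\eqref{eq:busy}, the busy intervals have total weight $w_{\nu_n}$ at least $2\kappa$, where $\kappa>0$ does not depend on~$n$.

By Theorem~\ref{thm:criterion} and~\eqref{eq:W}, for each $k\ge0$ there is $t_k\in(0,1]$ with
\[
\limsup_n\frac{W(\nu_n^{t_k})}{t_k}<2^{-kp-k-2}\kappa .
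\]
Call $I$ \emph{$k$-bad} for $\nu_n$ if it has a $k$-th descendant $I'$ with $\mu(I')<t_km_{\nu_n}(I)/2$. In that case \eqref{eq:sub} gives $w_{\nu_n^{t_k}}(I')\ge2^{-kp-1}t_kw_{\nu_n}(I)$. Distinct intervals have distinct $k$-th descendants. So for large $n$ the $k$-bad intervals have total weight less than $2^{-k-1}\kappa$.

Put $\theta_k\eqset t_k/(2C_0)$ and fix $N$. Let $\mathcal G_n$ be the set of intervals that are busy for $\nu_n$ and not $k$-bad for any $0\le k\le N$. For large $n$,
\[
\mathcal G_n\subset\mathcal D(\theta,N),\qquad\sum_{I\in\mathcal G_n}w_{\nu_n}(I)\ge\kappa,\qquad w_{\nu_n}(I)\le\frac{2e(I)}{t_0}\ \text{ for }I\in\mathcal G_n .
\]
For fixed $I$ we have $w_{\nu_n}(I)\to0$, since $m_{\nu_n}(I)\le|F_\mu(z)-F_{\nu_n}(z)|$ at any continuity point $z\in I$ of $F_\mu$. If~\eqref{eq:series} held, dominated convergence would give $\sum_{\mathcal G_n}w_{\nu_n}(I)\to0$, a contradiction.
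\end{proof}

\begin{corollary}
Let $\mu$ be proportional to $\sum_{k\ge1}k^{-\alpha}\delta_{k^\beta}$, where $\alpha>1$ and $\beta>0$. Then $E(\mu)$ lacks the Schur property iff $-1\le p\beta-\alpha<p$.
\end{corollary}

\begin{proof}
Put $s\eqset p\beta-\alpha$. If $s<-1$, then $\mu\in E_0$ and \cite[Theorem~3.9]{K} applies. For a block of $n\ge2$ consecutive atoms with indices comparable to $k$,
\begin{equation}\label{eq:block}
\text{mass}\times\text{diameter}^p\asymp nk^{-\alpha}(nk^{\beta-1})^p=n^{p+1}k^{s-p}.
\end{equation}

Let $s\ge p$. A member of $\mathcal D(\theta,N)$ contains at least $2^N$ atoms, and the upper half of them form such a block. Since $e(I)\le1$, the set $\mathcal D(\theta,N)$ is empty for large $N$.

Let $-1\le s<p$. The atoms in $S_j\eqset(2^j,2^{j+1}]$ have indices $k\asymp2^{j/\beta}$, comparable masses and comparable gaps. So there is $c_1>0$ such that, for all $N$ and large $j$, every dyadic $I\subset S_j$ longer than $2^{N+1}$ times the largest gap meeting $S_j$ satisfies the descendant condition with $\theta_i=c_12^{-i}$. By~\eqref{eq:block}, $e(S_j)\asymp k^{s+1}$ is bounded below. On the shortest intervals of the above kind, $e$ tends to zero as $j\to\infty$. Halving such an interval reduces $e$ by a bounded factor. Hence, for all large $j$, the interval $S_j$ contains a member of $\mathcal D(\theta,N)$ with $e(I)$ bounded below, and the series~\eqref{eq:series} diverges.
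\end{proof}

\begin{remark}
In this example $\mu((x,\infty))\asymp x^{-(\alpha-1)/\beta}$. Every exponent $(\alpha-1)/\beta$ in $(0,p)$ occurs both with $s<p$ and with $s\ge p$. So the rate of decay of the tails does not decide whether test functions describe convergence on a class.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Alex}
J.~Alexopoulos.
\newblock De la Vall\'ee Poussin's theorem and weakly compact sets in Orlicz spaces.
\newblock \emph{Quaestiones Mathematicae}, 17:231--248, 1994.

\bibitem{ANPP}
R.~J. Aliaga, C.~No\^us, C.~Petitjean, and A.~Proch\'azka.
\newblock Compact reduction in Lipschitz-free spaces.
\newblock \emph{Studia Mathematica}, 260:341--359, 2021.

\bibitem{Ando}
T.~And\^o.
\newblock Weakly compact sets in Orlicz spaces.
\newblock \emph{Canadian Journal of Mathematics}, 14:170--176, 1962.

\bibitem{BF}
P.~J. Bickel and D.~A. Freedman.
\newblock Some asymptotic theory for the bootstrap.
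\newblock \emph{Annals of Statistics}, 9:1196--1217, 1981.

\bibitem{BL}
S.~Bobkov and M.~Ledoux.
\newblock One-dimensional empirical measures, order statistics, and Kantorovich transport distances.
\newblock \emph{Memoirs of the American Mathematical Society}, 261(1259), 2019.

\bibitem{EH}
S.~Ekisheva and C.~Houdr\'e.
\newblock Transportation distance and the central limit theorem.
\newblock arXiv:math/0607089, 2006.

\bibitem{Kalton}
N.~J. Kalton.
\newblock Spaces of Lipschitz and H\"older functions and their applications.
\newblock \emph{Collectanea Mathematica}, 55:171--217, 2004.

\bibitem{K}
A.~Kroshnin.
\newblock Fr\'echet barycenters in the Monge--Kantorovich spaces.
\newblock arXiv:1702.05740, 2017. Statement numbers refer to the version whose Section~3 is ``Transportation topology''.

\bibitem{KS}
A.~Kroshnin and A.~Sobolevski.
\newblock Fr\'echet barycenters and a law of large numbers for measures on the real line.
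\newblock arXiv:1512.08421, 2015.

\bibitem{Peyre}
R.~Peyre.
\newblock Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance.
\newblock \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 24:1489--1501, 2018.

\bibitem{Sant}
F.~Santambrogio.
\newblock \emph{Optimal Transport for Applied Mathematicians}.
\newblock Birkh\"auser, 2015.

\bibitem{Simons}
G.~Simons.
\newblock An unexpected expectation.
\newblock \emph{Annals of Probability}, 5:157--158, 1977.

\bibitem{Villani}
C.~Villani.
\newblock \emph{Optimal Transport, Old and New}.
\newblock Springer, 2009.

\end{thebibliography}

\end{document}
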